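\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LL}[1]{\|#1\|_{LL_2,\gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Lorentzian Iterative Hard Thresholding with Mixed Measurements: Minimax Robust Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carrillo and Barner stated an error bound of order $\gamma\sqrt{m(e^{\epsilon}-1)}$ for recovering a sparse signal with partially known support from $m$ measurements whose noise has Lorentzian norm $\epsilon$ at scale $\gamma$. We replace the exponent $\epsilon$ by $2\epsilon/(m-CD)$, where $C$ is an absolute constant and $D=O(s\log(en/s))$ for $s$-sparse signals of length $n\ge m$. No matrix and no decoder can achieve an exponent below $2\epsilon/m$. The bound holds for any matrix with restricted isometry constant at most $1/2$ after a suitable mixing of its rows, and it can fail without mixing. The decoder runs Lorentzian iterative hard thresholding a bounded number of times and needs neither $\gamma$ nor $\epsilon$. It tolerates $q$ adversarial outliers with $2q+O(D)$ measurements, with optimal noise amplification as $q$ approaches $m/2$. For mixed Gaussian matrices we also minimize the nonconvex Lorentzian cost over sparse vectors to within any fixed factor $1+\eta$ in polynomial time. This gives the explicit error bound $3\gamma\sqrt{m(e^{2(1+\eta)\epsilon/m}-1)}$.
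\end{abstract}

\section{Introduction}
Compressed sensing (CS) recovers an $s$-sparse vector $x\in\R^n$ from $y=\Phi x+z\in\R^m$. If the noise is impulsive, its $L_2$ norm says little about the attainable accuracy. Carrillo and Barner~\cite{CB} measure it by the Lorentzian norm
\[
\LL{z}=\sum_{i=1}^m\log(1+z_i^2/\gamma^2).
\]
Their Lorentzian iterative hard thresholding (LIHT) is a reweighted form of the algorithm of~\cite{BD} which, as in~\cite{VL}, can use $k$ known elements of the support. Their main theorem states that, under a restricted isometry property (RIP) of order $3s-2k$, the error decays geometrically to $O(\gamma\sqrt{m(e^\epsilon-1)})$ whenever $\LL{z}\le\epsilon$. For Cauchy noise of scale $\gamma$ one has $\epsilon\approx m\log4$, so this level is exponential in $m$.

Stronger guarantees are known for Gaussian matrices with $O(s\log(n/s))$ rows. Convex programming~\cite{Li} and hard thresholding~\cite{BJK} tolerate a small constant fraction of adversarial outliers. The best uniform guarantee that we know is due to Karmalkar and Price~\cite{KP}, who extend a result of~\cite{DMT}. They show that $L_1$ regression tolerates every fraction below $\eta_0\approx0.239$ and no larger one. In Lorentzian terms, their theorem gives error $O(\gamma\sqrt{m(e^{c\epsilon/m}-1)})$ for each $c>1/\eta_0\approx4.2$. Thresholding methods for the $L_1$ loss are studied in~\cite{SLCX,XLZ}. The conditions in~\cite{XLZ} admit fractions near $1/2$, but by~\cite{KP} the $L_1$ minimizer cannot withstand such fractions when the outliers depend on the matrix. Nonconvex $L_p$ regression approaches $1/2$ as $p\to0$, without an efficient algorithm~\cite{KP}. List-decodable regression~\cite{KKK} is efficient, but its number of samples is polynomial in $n$.

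This paper attains the optimal exponent in polynomial time. Starting from any matrix with RIP constant at most $1/2$, we mix its rows before acquisition and obtain the error
\[
O\Bigl(\gamma\sqrt{m\bigl(e^{2\epsilon/(m-CD)}-1\bigr)}\Bigr),\qquad
D=s\log\frac{em}{s}+\log\binom{n-k}{s-k},
\]
for all signals, noise vectors and scales $\gamma$ at once (Theorem~\ref{main}). The constant $2$ is optimal. The same decoder handles $q$ adversarial outliers with $2q+O(D)$ measurements and absolute constants, even when $q/m\to1/2$. Karmalkar and Price ask whether polynomial time can reach every fraction below $1/2$. Our result answers this when the matrix may be designed; it makes no claim for matrices with independent entries. We then show how to solve, to within a factor $1+\eta$, the nonconvex program from which LIHT is derived (Theorem~\ref{global}). This lowers the leading constant of the error to $3$, against a lower bound of $1/4$.

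Several tools are borrowed. The mixing is a real-valued version of the expander constructions of~\cite{ABNNR,AEL}; expander codes over the reals appear in~\cite{GLW}. Decoding small blocks into lists, and reconciling the lists by spectral or regularity methods, follows~\cite{GI,ST,JS}. Proposition~\ref{rank} is a version of the threshold rank bounds of~\cite{BRS,AHRS}. Selection by pairwise tests follows~\cite{Bir,LM}, and Section~\ref{sec:global} uses an energy increment argument in the style of~\cite{FK}. The contributions of this paper are Theorems~\ref{main} and~\ref{global}.

Section~\ref{sec:back} reviews LIHT and proves the lower bounds. Section~\ref{sec:scale} analyzes LIHT with an adaptive scale. Section~\ref{sec:mix} contains the main theorem, Section~\ref{sec:global} treats global minimization, and Section~\ref{sec:end} concludes.

\section{Background and Motivation}\label{sec:back}
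\subsection{Signals with partially known support}
Fix $T_0\subset[n]=\{1,\dots,n\}$ with $|T_0|=k<s\le\min(m,n)$, and let
\[
\Sigma_j=\{h\in\R^n:|\supp(h)\setminus T_0|\le j(s-k)\}.
\]
The signals are the elements of $\Sigma_1$. The set $\Sigma_j$ is a union of at most $\binom{n-k}{s-k}^j\le e^{jD}$ coordinate subspaces of dimension at most $js$. Note that $D\ge s$, and that $D\le2s\log(en/s)$ if $m\le n$.

Unmarked norms are Euclidean or spectral. We write $z_1^*\ge z_2^*\ge\cdots$ for the sorted magnitudes of the entries of $z$, and $\sigma_q(z)=(\sum_{j>q}(z_j^*)^2)^{1/2}$. Running times count real arithmetic operations, comparisons, square roots and logarithms.

\begin{definition}
For a matrix $\Psi$ with $n$ columns, let
\[
\delta(\Psi)=\max_h\bigl|\|\Psi h\|^2-1\bigr|,\qquad
\omega_p(\Psi)=\max_h\max_{|I|\le p}\|(\Psi h)_I\|,
\]
where $h$ ranges over the unit vectors of $\Sigma_3$.
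\end{definition}
Thus $\delta(\Psi)$ is at most the usual RIP constant $\delta_{3s-2k}$.

\subsection{Lorentzian iterative hard thresholding}
LIHT is a projected gradient method for the program
\begin{equation}\label{prog}
\min_{x\in\Sigma_1}\LL{y-\Phi x}.
\end{equation}
Let $H(a)$ keep the entries of $a$ in $T_0$ and the $s-k$ largest remaining ones in magnitude. Starting from $x^{(0)}=0$, the iteration is
\begin{equation}\label{liht}
x^{(t+1)}=H\bigl(x^{(t)}+\Phi^TW_tr^{(t)}\bigr),\quad r^{(t)}=y-\Phi x^{(t)},\quad
[W_t]_{ii}=\frac{\gamma^2}{\gamma^2+(r_i^{(t)})^2},
\end{equation}
with $W_t$ diagonal. Theorem~2 of~\cite{CB} states that if $\|\Phi\|\le1$, $\delta_{3s-2k}<1/\sqrt{32}$ and $\LL z\le\epsilon$, then
\begin{equation}\label{old}
\|x-x^{(t)}\|\le\alpha^t\|x\|+\beta\gamma\sqrt{m(e^\epsilon-1)},
\end{equation}
with $\alpha=\sqrt8\,\delta_{3s-2k}$ and $\beta$ bounded.

For fixed $\gamma$ this statement needs a correction. The entries of $W_tr^{(t)}$ have magnitude at most $\gamma/2$, so $\|x^{(1)}\|\le\gamma\sqrt m/2$. Hence \eqref{old} fails for $z=0$, $t=1$ and large $x$. The proof in~\cite{CB} bounds the weights only from above, whereas contraction also requires a lower bound. Section~\ref{sec:scale} repairs this by adapting the scale.

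\subsection{Limits of reconstruction}
The RIP alone cannot give a smaller exponent than $\epsilon$. If the first column of $\Phi$ is a coordinate vector, then $y=0$ is consistent with both signals $\pm\gamma\sqrt{e^\epsilon-1}\,e_1$. The following limits apply however the matrix is chosen.

\begin{proposition}\label{lower}
Let $m$ be even and $\delta(\Phi)\le1$, and fix any decoder.
\begin{enumerate}
\item[(a)] Its worst error over $x\in\Sigma_1$ and $\LL z\le\epsilon$ is at least $\frac14\gamma\sqrt{m(e^{2\epsilon/m}-1)}$.
\item[(b)] If $s\ge2$ and $m/4\le q<m/2$, its worst error over $x\in\Sigma_1$ and $z^*_{q+1}\le\nu$ is at least $\frac{m}{9(m-2q)}\sqrt m\,\nu$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $R$ be the claimed bound. It suffices to find a unit vector $h\in\Sigma_1$ and one $y$ consistent with both $Rh$ and $-Rh$.

For (a), take $h=e_1$. Let $y$ equal $R\Phi h$ on half of the rows and $-R\Phi h$ on the others. Each noise vector has at most $m/2$ nonzero entries and squared norm at most $8R^2$. By concavity its Lorentzian norm is at most $\frac m2\log(1+16R^2/(m\gamma^2))=\epsilon$.

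For (b), put $\tau=1-2q/m\le1/2$ and take a coordinate plane in $\Sigma_1$. At least $m/2$ rows of $\Phi$ have norm at most $\sqrt{8/m}$ on this plane. For $h$ uniform on its unit circle, each such row satisfies $|(\Phi h)_i|\le\pi\tau\sqrt{8/m}\le9\tau/\sqrt m$ with probability at least $2\tau$. So some $h$ satisfies this inequality on $m-2q$ rows. Set $y=0$ on those rows, $y=R\Phi h$ on $q$ further rows, and $y=-R\Phi h$ on the rest.
\end{IEEEproof}

\section{Lorentzian Iterative Hard Thresholding with Adaptive Scale}\label{sec:scale}
In this section we prove a deterministic replacement for \eqref{old}, which will serve as a subroutine. Scale estimation within robust thresholding was used in~\cite{OKK}, and residual quantiles in~\cite{XLZ}.

\subsection{Algorithm formulation and stability guarantees}
Let $y=\Psi x+z$ with $\Psi\in\R^{N\times n}$. Fix $\Lambda>0$ and an integer $0\le q<N/2$. Run \eqref{liht} with the matrix $\Psi$, replacing $\gamma$ at step $t$ by
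\[
\gamma_t=\Lambda\,(r^{(t)})^*_{2q+1}.
\]
A weight $0/0$ is read as $1$. Put $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{det}
Let $\delta=\delta(\Psi)$ and $\omega=\omega_{3q}(\Psi)$, and suppose that
$\alpha=\varphi\bigl(\delta+(1+\delta)\Lambda^{-2}+(1+\Lambda)\omega^2\bigr)<1$.
Then, for all $x\in\Sigma_1$ and all $z$,
\[
\|x-x^{(t)}\|\le\alpha^t\|x\|+\frac{\varphi(\sqrt{1+\delta}+\Lambda\omega)}{1-\alpha}\,\sigma_q(z).
\]
\end{theorem}
\begin{IEEEproof}
Write $h=x-x^{(t)}$, $r=\Psi h+z$ and $a=x^{(t)}+\Psi^TW_tr$. Let $S\supset T_0\cup\supp(x)$ have size $s$, let $S'$ be the set kept by $H(a)$, and put $U=S\cup S'\cup\supp(x^{(t)})$. Vectors supported on $U$ lie in $\Sigma_3$.

We first recall the thresholding bound of~\cite{SL,ZL}. Let $p_1=\|(a-x)_{S\setminus S'}\|$ and $p_2=\|(a-x)_{S'\setminus S}\|$. Since $\|a_{S\setminus S'}\|\le\|a_{S'\setminus S}\|=p_2$, we have $\|x_{S\setminus S'}\|\le p_1+p_2$. The inequality $p_2^2+(p_1+p_2)^2\le\varphi^2(p_1^2+p_2^2)$ then gives
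\[
\|x^{(t+1)}-x\|\le\varphi\|(a-x)_U\|.
\]

Let $J$ consist of the positions of the $q$ largest entries of $|z|$ and the $2q$ largest entries of $|r|$. With $\xi=W_tr-\Psi h$ we have $a-x=(\Psi^T\Psi-I)h+\Psi^T\xi$, so
\[
\|(a-x)_U\|\le\delta\|h\|+\sqrt{1+\delta}\,\|\xi_{J^c}\|+\omega\|\xi_J\|.
\]
Outside $J$ the weights lie in $[1-\Lambda^{-2},1]$. As $\xi=(W_t-I)\Psi h+W_tz$,
\[
\|\xi_{J^c}\|\le\Lambda^{-2}\sqrt{1+\delta}\,\|h\|+\sigma_q(z).
\]
At least $q$ of the $2q$ largest entries of $|r|$ avoid the $q$ largest entries of $|z|$. Therefore $\sqrt q\,r^*_{2q+1}\le\omega\|h\|+\sigma_q(z)$, and
\[
\|\xi_J\|\le\omega\|h\|+\sqrt{3q}\,\gamma_t/2\le(1+\Lambda)\omega\|h\|+\Lambda\sigma_q(z).
\]
Together these give $\|x^{(t+1)}-x\|\le\alpha\|h\|+\varphi(\sqrt{1+\delta}+\Lambda\omega)\sigma_q(z)$. Iterating completes the proof.
\end{IEEEproof}

For $q=0$ we have $\omega=0$ and $\sigma_0(z)=\|z\|\le\gamma\sqrt{e^\epsilon-1}$. With $\Lambda$ large, we obtain \eqref{old} without the factor $\sqrt m$ and without a condition on the spectral norm, whenever $\delta<(\sqrt5-1)/2$. This is the RIP threshold proved in~\cite{ZL} for the unweighted iteration.

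\subsection{Parameters for Gaussian mixing}
From now on $\Phi_0$ is a fixed matrix with $n$ columns and $\delta(\Phi_0)\le1/2$. Every matrix admitted in \eqref{old} qualifies, as does the identity. Let $G$ have $N$ rows and independent standard normal entries, and set $\Psi=G\Phi_0/\sqrt N$.

\begin{proposition}\label{gauss}
For each $\theta\in(0,1/2]$ there are $\mu_\theta\in(0,1/2]$ and $C_\theta$ with the following property. If $N\ge C_\theta D$, then with probability at least $1-e^{-D}$, for all $h\in\Sigma_3$ and $|I|\le\mu_\theta N$,
\begin{equation}\label{gev}
\bigl|\|\Psi h\|-\|\Phi_0h\|\bigr|\le\theta\|\Phi_0h\|,\qquad
\|(\Psi h)_I\|\le\theta\|\Phi_0h\|.
\end{equation}
\end{proposition}
\begin{IEEEproof}
A $p\times r$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt r+u$ and, if $p\ge r$, least singular value at least $\sqrt p-\sqrt r-u$. Each bound fails with probability at most $e^{-u^2/2}$~\cite[Thm.~II.13]{DS}. Take $u=\theta\sqrt N/2$, and choose $\mu_\theta$ with $\mu_\theta\log(e/\mu_\theta)\le\theta^2/16$. For large $C_\theta$ we have $\sqrt{3s}\le\theta\sqrt N/4$. Apply the bounds on each of the at most $e^{3D}$ subspaces forming $\Phi_0\Sigma_3$, to all rows and to each of the at most $e^{\theta^2N/16}$ sets $I$. The total failure probability is at most $3e^{3D-\theta^2N/16}\le e^{-D}$.
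\end{IEEEproof}

We always run LIHT with $\Lambda=10$ and $q=q_0=\lfloor\mu_{0.01}N/3\rfloor$. On the event \eqref{gev} with $\theta=0.01$ we have $\delta(\Psi)\le0.531$ and $\omega_{3q_0}(\Psi)\le0.02$. Theorem~\ref{det} then gives, for every $x\in\Sigma_1$ and every input $\tilde y\in\R^N$,
\begin{equation}\label{sub}
\|x-x^{(t)}\|\le0.9^t\|x\|+24\,\sigma_{q_0}(\tilde y-\Psi x).
\end{equation}

\section{Lorentzian Iterative Hard Thresholding with Mixed Measurements}\label{sec:mix}
Bound \eqref{sub} covers only a small fraction of outliers. A second, sparse mixing stage brings the guarantee to the limits of Proposition~\ref{lower}.

\subsection{The sensing matrix}
Fix a large even integer $d$ and put $\lambda=3/\sqrt d$. We need a graph and a frame.

The graph is simple and $d$-regular on $[N]$, with neighborhoods $\Gamma(v)$. Its adjacency matrix divided by $d$ is denoted by $P$, and we require
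\begin{equation}\label{exp}
\|P-\mathbf1\mathbf1^T/N\|\le\lambda.
\end{equation}
A uniformly random $d$-regular graph satisfies \eqref{exp} with probability tending to one as $N\to\infty$~\cite{Fri,Bor}.

The frame is a matrix $B\in\R^{b\times d}$ with unit rows $B_r$ and $B^TB=(b/d)I$. We require a coupling of a uniform index $r\in[b]$ with $g\sim N(0,I_d)$ such that
\begin{equation}\label{couple}
\E\langle\sqrt d\,B_r-g,w\rangle^2\le\lambda^2\|w\|^2\qquad(w\in\R^d).
\end{equation}
To obtain one, stack $b/d$ independent Haar orthogonal matrices. As $b\to\infty$, the empirical law of the rows converges almost surely to the law of $g/\|g\|$ in quadratic Wasserstein distance. Moreover,
\[
\E\langle\sqrt d\,g/\|g\|-g,w\rangle^2=\E(\sqrt d-\|g\|)^2\,\|w\|^2/d\le2\|w\|^2/d.
\]
So \eqref{couple} holds for some $b$ and $B$ depending only on $d$. We fix them.

Let $m=bN$ and define
\begin{equation}\label{phi}
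Eu=\bigl(Bu_{\Gamma(v)}\bigr)_{v\in[N]}\in\R^m,\qquad \Phi=\frac1{\sqrt m}\,EG\Phi_0,
\end{equation}
where $u_{\Gamma(v)}$ is regarded as a vector in $\R^d$. Since $E^TE=bI$, we have $\Phi^T\Phi=\Psi^T\Psi$. Thus the second stage leaves the RIP constant unchanged.

\subsection{Algorithm formulation and stability guarantees}
Given $y$ and $t\ge1$, the decoder takes three steps.
\begin{enumerate}
\item Apply Proposition~\ref{list} below to $\sqrt m\,y$, with $\rho=1/2$ and $\mu=\mu_{0.01}/3$. This gives a bounded list of vectors $\tilde u\in\R^N$.
\item For each $\tilde u$, run $t$ steps of LIHT with matrix $\Psi$ and input $\tilde u/\sqrt N$. Call the outputs \emph{candidates}.
\item Say that $w$ \emph{beats} $w'$ if $|(y-\Phi w)_i|<|(y-\Phi w')_i|$ for more than $m/2$ indices. Let $\Delta(w)$ be the largest distance from $w$ to a candidate that it does not beat, itself included. Return a candidate $\hat x$ minimizing $\Delta$.
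\end{enumerate}

\begin{theorem}\label{main}
There are absolute constants $d$ and $C$ such that the following holds. Let $\delta(\Phi_0)\le1/2$ and $m=bN\ge2CD$, and define $\Phi$ by \eqref{phi}. With probability at least $1-2e^{-D}$, we have $\delta(\Phi)\le0.531$ and, for all $x\in\Sigma_1$, $z\in\R^m$, $t\ge1$ and integers $0\le q\le(m-CD)/2$, the output on $y=\Phi x+z$ satisfies
\begin{equation}\label{quant}
\|\hat x-x\|\le\frac{Cm}{m-2q}\Bigl(0.9^t\|x\|+\sqrt m\,z^*_{q+1}\Bigr).
\end{equation}
On the same event, for all $\gamma$ and $\epsilon$ with $\LL z\le\epsilon$,
\begin{equation}\label{lor}
\|\hat x-x\|\le\frac mD\,0.9^t\|x\|+3C\gamma\sqrt{m\bigl(e^{2\epsilon/(m-CD)}-1\bigr)}.
\end{equation}
The decoder is deterministic and uses $O(m^2\log m+tmn)$ operations.
\end{theorem}

The hypothesis on $m$ holds once $m\ge C'(s+\log\binom{n-k}{s-k})$ for an absolute $C'$. So only the unknown part of the support costs a logarithm. By Proposition~\ref{lower}, the noise term of \eqref{quant} is optimal up to a constant for $q\ge m/4$ and $s\ge2$. The exponent in \eqref{lor} is optimal up to a factor $1+O(D/m)$, and the whole noise term is optimal up to a constant for $\epsilon\le m^2/D$.

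The proof rests on three propositions. The first two construct the list, and the third controls the selection step.

\subsection{Construction of the list}
In this subsection, constants in $O(\cdot)$ may depend on $d$ and on the stated parameters, but not on $N$ or the data.

\begin{proposition}\label{rank}
Fix $A,\theta>0$ and integers $L,L'\ge1$, and let $d$ be sufficiently large in terms of them. Let $F$ have rows indexed by $[N]\times[L]$ and columns by $[N]\times[L']$, with $|F_{(v,l),(i,j)}|\le AP_{vi}$. In $O(N^2\log N)$ operations one can compute an orthogonal projection $\Pi$ of rank $O(1)$ with $\|(I-\Pi)F\|\le\theta$.
\end{proposition}
\begin{IEEEproof}
The $L\times L$ blocks of $K=FF^T$ satisfy $\|K_{vv'}\|_F\le c(P^2)_{vv'}$, where $c=A^2LL'$. Let $U$ have $r$ orthonormal columns and $L\times r$ blocks $U_v$. Put $p_v=\|U_v\|_F$, $U'_v=U_v/p_v$ (zero if $p_v=0$) and $Y_v=U_v^TU'_v$. Then $\|U_vU_{v'}^T\|_F^2=p_vp_{v'}\langle Y_v,Y_{v'}\rangle$. By Cauchy--Schwarz and \eqref{exp},
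\begin{align*}
(\tr U^TKU)^2&\le c^2\Bigl(\sum_{v,v'}(P^2)_{vv'}p_vp_{v'}\Bigr)\Bigl(\sum_{v,v'}(P^2)_{vv'}\langle Y_v,Y_{v'}\rangle\Bigr)\\
&\le c^2r\Bigl(\frac1N\Bigl\|\sum_vY_v\Bigr\|_F^2+\lambda^2\sum_v\|Y_v\|_F^2\Bigr)\le c^2r(1+\lambda^2r).
\end{align*}
The last step uses $\sum_vY_v=U^TU'$, $\|U'\|_F^2\le N$ and $\|Y_v\|_F\le p_v$. Take $\lambda\le\theta^2/(4c)$. Then $\tr U^TKU\ge r\theta^2/2$ forces $r\le6c^2/\theta^4$.

We build $U$ one column at a time, starting with none. Put $\Pi=UU^T$ and $K'=(I-\Pi)K(I-\Pi)$, and stop if $K'=0$. Otherwise let $\ell=\lceil\log_2NL\rceil$, and take the nonzero column of $K'^\ell$ with the largest Rayleigh quotient for $K'$. By H\"older's inequality, that quotient is at least
\[
\tr K'^{2\ell+1}/\tr K'^{2\ell}\ge(NL)^{-1/(2\ell+1)}\|K'\|\ge\|K'\|/2.
\]
The column is orthogonal to those of $U$. If its quotient is at least $\theta^2/2$, normalize it and append it to $U$. Otherwise stop, since then $\|(I-\Pi)F\|^2=\|K'\|\le\theta^2$. There are $O(1)$ rounds. Each costs $O(N^2\log N)$, because $K$ has $O(N)$ nonzero entries.
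\end{IEEEproof}

\begin{proposition}\label{list}
For $\rho,\mu\in(0,1/2]$ there is $\kappa=\kappa(\rho,\mu)$ such that the following holds for all sufficiently large $d$. From any $\bar y\in\R^m$ one can compute, in $O(N^2\log N)$ operations, a list of $O(1)$ vectors in $\R^N$ with this property. Whenever $u\in\R^N$ and $\nu\ge0$ satisfy $|(\bar y-Eu)_i|\le\nu$ for at least $\rho m$ indices, some listed $\tilde u$ satisfies $|\tilde u_i-u_i|\le\kappa\nu$ for all but at most $\mu N$ indices.
\end{proposition}
\begin{IEEEproof}
Set $L=\lceil4/\rho\rceil$, $\zeta=\rho\mu/100$, $L'=\lceil4L/\zeta^2\rceil$ and $\kappa=8L^2/\sqrt\zeta$.

\emph{Local lists.} Let $\bar y_v\in\R^b$ be block $v$ of $\bar y$. For each $I\subset[b]$ of size $\lceil\rho b/2\rceil$, minimize $\|(\bar y_v-Bc)_I\|_\infty$ over $c\in\R^d$. This is a linear program of constant size. Scan the sets in increasing order of their minima, and keep a set if it meets every previously kept set in fewer than $b/L^2$ points. Fewer than $L$ sets are kept, since $L$ of them would cover at least $2b-b/2$ points. Let $c_{v,1},\dots,c_{v,L}$ be their minimizers, with repetitions, and index their entries by $\Gamma(v)$.

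Fix $u$ and $\nu$ as in the statement. At least $M=\lceil\rho N/2\rceil$ blocks contain a set $I$ of the above size on which $|\bar y-Eu|\le\nu$. In such a block, some kept set has minimum at most $\nu$ and meets $I$ in at least $b/L^2$ points. For its minimizer, $w=c_{v,l}-u_{\Gamma(v)}$ satisfies $|\langle B_r,w\rangle|\le2\nu$ on at least $b/L^2$ rows. On the other hand, \eqref{couple} and Markov's inequality give
\[
\Pr\Bigl(\sqrt d\,|\langle B_r,w\rangle|<\frac{\|w\|}{4L^2}\Bigr)\le\frac1{2L^2}+16L^4\lambda^2<\frac1{L^2}.
\]
Hence $\|w\|\le8L^2\sqrt d\,\nu$.

Regard the entry $c_{v,l}(i)$ as a \emph{proposal} for $u_i$, and call it \emph{correct} if it lies within $\kappa\nu$ of $u_i$. Let $f(v,l)$ be the fraction of correct entries of $c_{v,l}$. We have shown that $f\ge1-\zeta$ on $M$ pairs $(v,l)$ with distinct $v$.

\emph{Guessing $f$.} Sort the $dL$ proposals for each $i$, and cut them into $L'$ consecutive bins of size at most $2dL/L'$. Let $F_{(v,l),(i,j)}=1/d$ if $i\in\Gamma(v)$ and $c_{v,l}(i)$ is in bin $j$, and zero otherwise. This matrix depends only on $\bar y$.

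Let $\chi(i,j)\in\{0,1\}$ indicate that the whole bin is correct. Correct proposals are consecutive in the sorted order, so at most two bins for each $i$ contain both kinds. Thus $0\le F\chi\le f\le1$ entrywise, and
\[
\|f-F\chi\|^2\le\|f-F\chi\|_1\le4NL/L'\le\zeta^2N.
\]
Apply Proposition~\ref{rank} with $A=1$ and $\theta=\zeta/\sqrt{L'}$. As $\|\chi\|\le\sqrt{NL'}$, we get $\|f-\Pi F\chi\|\le2\zeta\sqrt N$. Take a $\zeta\sqrt N$-net of the ball of radius $\sqrt{NL}$ in the range of $\Pi$. It has $O(1)$ points and does not depend on $u$ or $\nu$. One of its points $\hat f$ satisfies $\|\hat f-f\|\le3\zeta\sqrt N$.

\emph{Voting.} For each net point $\hat f$, select $M$ pairs with distinct $v$ so as to maximize the sum of $\hat f$. Let $\tilde u_i$ be a median of the selected proposals for $i$, or zero if there are none. These vectors form the list.

If $\|\hat f-f\|\le3\zeta\sqrt N$, the sum of $f$ over the selected pairs is at least $(1-\zeta)M-6\zeta\sqrt{NM}\ge M-7\zeta N$. So at most $7\zeta Nd$ selected proposals are incorrect. Apply \eqref{exp} to the indicator of the selected blocks. It shows that at most $16\lambda^2N/\rho^2$ indices receive fewer than $\rho d/4$ proposals. Any other index with $|\tilde u_i-u_i|>\kappa\nu$ receives at least $\rho d/8$ incorrect ones. The number of bad indices is therefore at most $(16\lambda^2/\rho^2+56\zeta/\rho)N\le\mu N$.
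\end{IEEEproof}

Suppose that Steps 1 and 2 are run with any $\rho\in(0,1/2]$, and that \eqref{sub} holds. Take $u=G\Phi_0x$ in Proposition~\ref{list}. Whenever $x\in\Sigma_1$ and $|(y-\Phi x)_i|\le\nu$ on at least $\rho m$ indices, we find a candidate $x'$ with
\begin{equation}\label{cand}
\|x'-x\|\le0.9^t\|x\|+24\kappa\sqrt m\,\nu.
\end{equation}
Section~\ref{sec:global} will use the fact that $\kappa$ does not depend on $d$.

\subsection{Selection of a candidate}
\begin{proposition}\label{ball}
Let $m\ge3s$. There is $C_1=C_1(d)$ such that, with probability at least $1-e^{-D}$, for all $h,h'\in\Sigma_2$ with $h\ne0$ and all $\nu\ge0$,
\begin{align}
\#\{i:|(\Phi h)_i|\le\nu+|(\Phi h')_i|\}&\le7m\,\frac{\sqrt m\,\nu+\|h'\|}{\|h\|}+C_1D,\label{sb}\\
\#\{i:\sqrt m\,|(\Phi h)_i|\le\nu\|\Phi_0h\|\}&\le m\Pr(|g_0|\le\nu)+C_1\sqrt{mD},\label{cdf}
\end{align}
where $g_0$ is standard normal.
\end{proposition}
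\begin{IEEEproof}
Each row of $\sqrt m\,\Phi$ has the law of $a=\Phi_0^Tg$, with $g$ standard Gaussian. Color the blocks with $d^2$ colors so that blocks of one color have disjoint neighborhoods. Grouping rows by color and by position in the block gives at most $bd^2$ groups, each consisting of independent rows.

Consider the sets $\{a:|\langle a,h\rangle|\le\nu'+|\langle a,h'\rangle|\}$. Each is a fixed Boolean combination of four halfspaces with normals $\pm h\pm h'\in\Sigma_4$. By Sauer's lemma, such halfspaces cut at most $\binom{n-k}{s-k}^4(2em/(5s))^{5s}\le e^{5D}$ subsets out of any $2m$ points. Our sets thus cut at most $S=e^{20D}$ subsets.

We use the relative Vapnik--Chervonenkis inequality~\cite[Thm.~5.1]{BBL}. Suppose that a class cuts at most $S$ subsets out of any $2p$ points, and draw $p$ independent, identically distributed samples. With probability at least $1-\delta'$, each set of the class, with probability $\pi$ and sample count $X$, satisfies
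\[
X\le p\pi+2\sqrt{X\log(4S/\delta')}.
\]
Apply this to each group with $\delta'=e^{-D}/(bd^2)$. Using $X\le m$ and summing over groups gives \eqref{cdf}.

The inequality also implies $X\le2p\pi+4\log(4S/\delta')$. Since $\delta(\Phi_0)\le1/2$ and $4\sqrt3<7$, \eqref{sb} follows once we show that
\[
\pi\le2(\nu'+\|\Phi_0h'\|)/\|\Phi_0h\|.
\]
This is trivial if $\|\Phi_0h'\|>\|\Phi_0h\|/2$. Otherwise let $w$ be the component of $\Phi_0h'$ orthogonal to $\Phi_0h$. The event implies $|\langle g,\Phi_0h\rangle|\le2(\nu'+|\langle g,w\rangle|)$, and the two inner products are independent. Now use $\Pr(|g_0|\le u)\le u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Fix $d$ large enough for Step 1. Work on the events of Proposition~\ref{ball} and of Proposition~\ref{gauss} with $\theta=0.01$. Put $\nu=z^*_{q+1}$. At least $m/2$ entries of $|z|$ are at most $\nu$, so some candidate $x'$ satisfies \eqref{cand}.

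Suppose that $x'$ does not beat a candidate $w\ne x'$. Then at least $m/2-q$ indices satisfy both $|z_i|\le\nu$ and $|(y-\Phi w)_i|\le|(y-\Phi x')_i|$. At these indices
\[
|(\Phi(w-x'))_i|\le2\nu+2|(\Phi(x-x'))_i|.
\]
If $C\ge4C_1$, then $C_1D\le(m-2q)/4$, and \eqref{sb} yields
\[
\Delta(x')\le\frac{56m}{m-2q}\bigl(\sqrt m\,\nu+\|x-x'\|\bigr).
\]
One of $\hat x$ and $x'$ fails to beat the other. Hence $\|\hat x-x'\|\le\max(\Delta(\hat x),\Delta(x'))=\Delta(x')$. Together with \eqref{cand}, this proves \eqref{quant} for large $C$.

For \eqref{lor}, let $R=\|\hat x-x\|-(m/D)0.9^t\|x\|$ and assume $R>0$. Put $J=\lfloor(m-CD)/2\rfloor+1\le m/2$. By \eqref{quant},
\[
z^*_{q+1}\ge\frac{R}{C\sqrt m}\Bigl(1-\frac{2q}m\Bigr)\ge\frac{R}{C\sqrt m}\Bigl(1-\frac qJ\Bigr),\qquad0\le q<J.
\]
The geometric mean of the factors $1-q/J$ is $(J!)^{1/J}/J\ge1/3$. Since $\log(1+e^{2u})$ is convex and increasing in $u$, Jensen's inequality gives
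\[
\epsilon\ge J\log\Bigl(1+\frac{R^2}{9C^2m\gamma^2}\Bigr).
\]
As $J\ge(m-CD)/2$, this proves \eqref{lor}. Step 1 costs $O(m^2\log m)$, and Steps 2 and 3 cost $O(tmn)$.
\end{IEEEproof}

\section{Extension to Global Minimization of the Lorentzian Cost}\label{sec:global}
As noted in~\cite{CB}, LIHT is not guaranteed to reach a global minimum of \eqref{prog}. We now refine the candidates so as to reach any attainable positive cost, up to a factor $1+\eta$. Throughout this section $\Phi_0=I$.

\begin{theorem}\label{global}
For each $\eta\in(0,1]$ there are $d$ and $C$, depending only on $\eta$, and a deterministic algorithm using $O(t(mn)^C)$ operations, with the following property. Let $m=bN\ge CD$. With probability at least $1-3e^{-D}$ over $\Phi$, on every input $y\in\R^m$, $\gamma>0$, $\epsilon>0$ and $t\ge1$, the algorithm returns $\tilde x\in\Sigma_1$ such that
\[
\LL{y-\Phi\tilde x}\le(1+\eta)\epsilon\quad\text{and}\quad
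\|\tilde x-x\|\le3\gamma\sqrt{m\bigl(e^{2(1+\eta)\epsilon/m}-1\bigr)}
\]
whenever $x\in\Sigma_1$ satisfies $\LL{y-\Phi x}\le\epsilon$ and $0.9^t\|x\|\le\gamma\sqrt\epsilon$.
\end{theorem}

We first show that, near a candidate, the cost depends essentially on the norm of the displacement and on a bounded number of linear forms. Let $a_i$ denote the rows of $\sqrt m\,\Phi$.

\begin{proposition}\label{local}
For each $\zeta\in(0,1)$ there is $\theta>0$ such that, for all sufficiently large $d$, the following holds on the event \eqref{gev}. Let $f_1,\dots,f_m$ be $C^2$ functions with $f_i(0)=f_i'(0)=0$ and $|f_i''|\le2$, and set $\cF(h)=\frac1m\sum_if_i(\langle a_i,h\rangle)$. With polynomially many operations and evaluations of the $f_i$, one can compute a matrix $Z$ with $O(1)$ rows and columns of norm at most $3$ such that
\[
|\cF(h)-\cF(h')|\le3\zeta+16\bigl(\bigl|\|h\|-\|h'\|\bigr|+\|Z(h-h')\|\bigr)^{1/2}
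\]
for all $h,h'\in\Sigma_2$ of norm at most $1$.
\end{proposition}
\begin{IEEEproof}
Index the rows by pairs $(v,r)$. Put $u=Gh$, $w_v=u_{\Gamma(v)}/\sqrt d$ and $\cF_v(w)=\frac1b\sum_rf_{v,r}(\sqrt d\langle B_r,w\rangle)$. Then $\cF(h)=\frac1N\sum_v\cF_v(w_v)$. Every convex combination $f$ of the $f_i$ satisfies
\begin{equation}\label{lip}
|f(a)-f(a')|\le|a-a'|(|a|+|a'|).
\end{equation}
Hence $|\cF_v(w)-\cF_v(w')|\le\|w-w'\|(\|w\|+\|w'\|)$ and $|\cF_v(w)|\le\|w\|^2$.

\emph{One block.} Let $L=\lceil4608/\zeta^2\rceil$. We claim that there is an $L$-dimensional subspace $V\subset\R^d$, with orthogonal projection $\Pi_V$, such that for $\|w\|,\|w'\|\le2$,
\begin{equation}\label{block}
|\cF_v(w)-\cF_v(w')|\le\zeta+16\sqrt{\varrho},\qquad
\varrho=\bigl|\|w\|-\|w'\|\bigr|+\|\Pi_V(w-w')\|.
\end{equation}
Give functions with $f(0)=f'(0)=0$ the inner product norm $\|f\|_*^2=\int f''(a)^2e^{-|a|}da$. Then $\|f_i\|_*^2\le8$. Taylor's formula and Cauchy--Schwarz give $f(a)^2\le2e^{|a|}\|f\|_*^2$.

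Let $(r,g)$ be the coupling in \eqref{couple}. For a subspace $V$, define
\[
f^V=\E[f_{v,r}\mid\Pi_Vg],\qquad\cG^V(w)=\E f^V(\langle g,w\rangle),\qquad\cG(w)=\E f_{v,r}(\langle g,w\rangle).
\]
Let $\|w\|\le2$. By \eqref{couple} and \eqref{lip}, $|\cF_v(w)-\cG(w)|\le8\lambda\le\zeta/4$. For $V'=V+\R w$ we have $\cG(w)=\cG^{V'}(w)$. Since $\E\,2e^{|\langle g,w\rangle|}\le4e^2<36$,
\[
|\cG(w)-\cG^V(w)|^2\le36\,\E\|f^{V'}-f^V\|_*^2=36\bigl(\E\|f^{V'}\|_*^2-\E\|f^V\|_*^2\bigr).
\]
Start with $V=\{0\}$, and adjoin vectors $w$ with $\|w\|\le2$ and $|\cG(w)-\cG^V(w)|>\zeta/4$ as long as one exists. Each step raises $\E\|f^V\|_*^2\le8$ by more than $\zeta^2/576$. So the process ends with $\dim V\le L$.

With $g_0$ an independent standard normal variable,
\[
\cG^V(w)=\E f^V\bigl(\langle g,\Pi_Vw\rangle+\|w-\Pi_Vw\|g_0\bigr).
\]
Replacing $w$ by $w'$ changes each of $\Pi_Vw$ and $\|w-\Pi_Vw\|$ by at most $2\sqrt\varrho$. By \eqref{lip}, it changes $\cG^V$ by at most $16\sqrt\varrho$. This proves \eqref{block}, and enlarging $V$ to dimension $L$ preserves it.

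Both sides of \eqref{block} are uniformly continuous in $(V,w,w')$, with a modulus independent of the $f_i$. A search over finite nets depending only on $d$ and $\zeta$ therefore finds a subspace $V_v$ satisfying \eqref{block} with $2\zeta$ in place of $\zeta$.

\emph{Local norms.} Write rms for the root mean square over $v$. Let $\bar u$ be $u$ with its entries of magnitude above $A_0=2/\sqrt{\mu_\theta}$ set to zero, and put $\bar w_v=\bar u_{\Gamma(v)}/\sqrt d$. Since $\|u\|^2\le4N$, at most $\mu_\theta N$ entries are removed. By \eqref{gev}, $\|w_v-\bar w_v\|$ has rms at most $\theta$, and $\|\bar u\|/\sqrt N$ is within $2\theta$ of $\|h\|$. Applying \eqref{exp} to $(\bar u_i^2)_i$ gives, for large $d$,
\[
\frac1N\sum_v\Bigl(\|\bar w_v\|-\frac{\|\bar u\|}{\sqrt N}\Bigr)^2\le\frac1N\sum_v\Bigl|\|\bar w_v\|^2-\frac{\|\bar u\|^2}N\Bigr|\le\lambda A_0^2\le\theta^2.
\]
Thus $\|w_v\|-\|h\|$ has rms at most $4\theta$.

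\emph{Local projections.} Let $c_{v,1},\dots,c_{v,L}$ be an orthonormal basis of $V_v$, and put $Y(h)=N^{-1/2}(\langle c_{v,l},w_v\rangle)_{v,l}$. Let $A=A_0/\theta$, and obtain $\bar c_{v,l}$ by zeroing the entries of $c_{v,l}$ of magnitude above $A/\sqrt d$. There are at most $d/A^2$ such entries, so
\[
|\langle c_{v,l}-\bar c_{v,l},w_v\rangle|\le\|w_v-\bar w_v\|+\theta.
\]
Let $F_{(v,l),i}=\bar c_{v,l}(i)/\sqrt d$ for $i\in\Gamma(v)$, and zero otherwise. Apply Proposition~\ref{rank} with $L'=1$. Then
\[
\|Y(h)-\Pi F\Psi h\|\le2\theta\sqrt L+2\theta\le4\theta\sqrt L.
\]
Let $Z$ represent $\Pi F\Psi$ in an orthonormal basis of the range of $\Pi$. Since $\|Y(h)\|\le2$, its columns have norm at most $3$ for small $\theta$.

\emph{Averaging.} Let $w_v'$ correspond to $h'$. A block with $\max(\|w_v\|,\|w'_v\|)>2$ satisfies
\[
|\cF_v(w_v)-\cF_v(w_v')|\le8(\|w_v\|-\|h\|)^2+8(\|w'_v\|-\|h'\|)^2.
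\]
Such blocks contribute at most $256\theta^2$ to the average. By \eqref{block} and Jensen's inequality, the others contribute at most
\[
2\zeta+16\bigl(16\theta\sqrt L+\bigl|\|h\|-\|h'\|\bigr|+\|Z(h-h')\|\bigr)^{1/2}.
\]
Choose $\theta$ so that $256\theta^2+64\theta^{1/2}L^{1/4}\le\zeta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{global}]
We work on three events: that of Proposition~\ref{ball}, and \eqref{gev} for $\theta=0.01$ and for the $\theta$ chosen below. Rescale so that $\gamma=1/\sqrt m$. Put $\bar\epsilon=\epsilon/m$ and $\ell(w)=\LL{y-\Phi w}/m$. Compute the candidates with $\rho=\eta/4$.

Let $\bar z=\sqrt m(y-\Phi x)$, and let $\nu$ be the $\lceil\rho m\rceil$-th smallest of the $|\bar z_i|$. Then $\log(1+\nu^2)\le2\bar\epsilon$. By \eqref{cand}, some candidate satisfies $\|x'-x\|\le\sqrt{\bar\epsilon}+C_2\nu$, where $C_2$ depends on $\eta$ but not on $d$.

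\emph{Large cost.} With $p_i=\langle a_i,x-x'\rangle$,
\[
1+(\bar z_i+p_i)^2\le2\bigl(1+\max(\bar z_i^2,\nu^2)\bigr)\Bigl(1+\frac{p_i^2}{1+\nu^2}\Bigr).
\]
Fewer than $\rho m$ of the $|\bar z_i|$ are below $\nu$, and $\frac1m\sum_ip_i^2\le2\|x-x'\|^2$. Taking logarithms and using concavity gives
\[
\ell(x')\le(1+\eta/2)\bar\epsilon+\log(2+8\bar\epsilon+8C_2^2).
\]
This is at most $(1+\eta)\bar\epsilon$ once $\bar\epsilon$ exceeds a constant $\epsilon_0$ depending only on $\eta$.

\emph{Bounded cost.} If $\bar\epsilon\le\epsilon_0$, then $\nu^2\le2e^{2\epsilon_0}\bar\epsilon$. Hence $\|x'-x\|\le R/2$, where $R=C_3\sqrt{\bar\epsilon}$ and $C_3=2+3C_2e^{\epsilon_0}$. The second derivative of $\log(1+a^2)$ has magnitude at most $2$, so
\[
\ell(x'+Rh)=\ell(x')+R\langle\nabla\ell(x'),h\rangle+R^2\cF(h)
\]
with $\cF$ as in Proposition~\ref{local}. Apply that proposition with $\zeta=\eta/(4C_3^2)$ to obtain $Z$. Since $\zeta$ does not depend on $d$, we may choose $\theta$, then $d$, then $C$.

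The remaining search is a knapsack problem. Fix a small constant $\iota>0$. Call $h\in[-1,1]^n$ \emph{admissible} if $x'+Rh\in\Sigma_1$ and each $h_j$ is either $-x_j'/R$ or a multiple of $\iota/n$. Let $Z_j$ be column $j$ of $Z$. Round each vector $(h_jZ_j,h_j^2)$ down entrywise to multiples of $\iota/n$, and call the sum over $j$ the \emph{signature} of $h$. Partial sums take only $n^{O(1)}$ values. Run dynamic programming over $j$, with the partial sum and the number of nonzero entries of $x'+Rh$ outside $T_0$ as the state. For each attainable signature, this finds an admissible $h$ minimizing $\langle\nabla\ell(x'),h\rangle$.

Let $h^*=(x-x')/R$. Round its entries on $\supp(x)$ to the grid, each in a direction that does not increase the linear term. The result $h^\circ$ is admissible, and $\|h^\circ-h^*\|_1\le\iota$. The computed $h$ with the signature of $h^\circ$ has no larger linear term. It also satisfies $|\|h\|^2-\|h^\circ\|^2|\le\iota$ and $\|Z(h-h^\circ)\|_\infty\le\iota$. For small enough $\iota$, it follows that $\|h\|\le1$ and $\cF(h)\le\cF(h^*)+4\zeta$. Therefore
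\[
\ell(x'+Rh)\le\ell(x)+4\zeta R^2\le(1+\eta)\bar\epsilon.
\]
The algorithm runs this search around every candidate. It returns the vector $\tilde x$ of least cost among the candidates and the search results. This proves the first assertion.

\emph{Error bound.} Let $h=\tilde x-x\ne0$. Since $1+(a-a')^2/2\le(1+a^2)(1+a'^2)$,
\begin{equation}\label{sum}
\frac1m\sum_i\log\bigl(1+\langle a_i,h\rangle^2/2\bigr)\le(2+\eta)\bar\epsilon.
\end{equation}
We have $\exp(\E\log g_0^2)=0.2807\ldots>2/9$. Choose $u_0$ so large that $\exp\E[\log g_0^2\mid|g_0|\le u_0]\ge2/9$ and that $\eta'=\Pr(|g_0|>u_0)$ satisfies $(2+\eta)/(1-\eta')\le2+2\eta$. For large $C$, the last term of \eqref{cdf} is at most $\eta'm$. The empirical law of $|\langle a_i,h\rangle|/\|h\|$ then stochastically dominates the law of $|g_0|\mathbf1\{|g_0|\le u_0\}$. By Jensen's inequality for $\log(1+e^u)$, the left side of \eqref{sum} is at least $(1-\eta')\log(1+\|h\|^2/9)$. Solving for $\|h\|$ and undoing the scaling proves the second assertion.
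\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}
After a suitable mixing of the rows of an RIP matrix, a bounded number of LIHT runs attains the minimax error under a Lorentzian noise constraint, up to a leading constant and a factor $1+O(D/m)$ in the exponent. The savings from prior support information are retained. For mixed Gaussian matrices, the Lorentzian program itself can be solved to any fixed relative accuracy in polynomial time.

These results are theoretical. The mixing must be applied before the noise enters. The constants in the number of measurements and in the running time are very large, and we report no experiments. Finding a construction with practical constants and a fast matrix--vector product remains open.

\end{document}
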